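# A Grothendieck Theorem for Uniformly Continuous Monotone Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a single-valued monotone map from a Banach space into its dual, uniformly continuous on bounded sets. If the space is a C\*-algebra, we prove that $S$ is uniformly continuous on bounded sets for the Hilbertian seminorm of a single state. For Lipschitz $S$ on a C\*-algebra, we obtain a Grothendieck-type inequality with a logarithmic modulus of optimal order. If the space has Pełczyński's property (V), then $S$ is weakly compact, extends continuously to the bidual, and is of type (ED). On C\*-algebras, local uniform continuity is enough for type (ED), but continuity is not.

## Introduction

In [22], Simons shows that much of the reflexive theory of maximal monotonicity survives in any Banach space $E$ for multifunctions of type (ED). In particular, they are of type (FPV), they are strongly maximal, and their domains and ranges have convex closures. Type (ED) is now known to coincide with types (D) and (NI) [16, 23]. The examples of Yang [25] and Boţ [4] show that both the sum theorem and type (FPV) can fail outside this class. It therefore matters which nonlinear maps on the classical nonreflexive spaces belong to it.

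Type (ED) is an approximation property of Gossez's extension $\overline S$, relative to a topology $\mathcal T_{\mathcal{CLB}}$ on $E^{**}$. The most that one could ask is that $S$ extend by continuity to all of $(E^{**},\mathcal T_{\mathcal{CLB}})$. Weakly compact linear maps do so, and every bounded linear map from a C\*-algebra into its dual is weakly compact (Akemann [1]). By the theorems of Grothendieck [9], Pisier [20] and Haagerup [10], such a map is even continuous for a seminorm

$$\|u\|_\varphi:=\varphi\big(\tfrac12(u^\dagger u+uu^\dagger)\big)^{1/2},$$

where $\varphi$ is a state and $\dagger$ is the involution.

We show that monotonicity can take the place of linearity. Let $S\colon E\to E^*$ be single-valued, everywhere defined and monotone. Call $S$ *weakly compact* if it takes bounded sets to relatively weakly compact sets. Our main results are the following.

**A.** *If $E$ is a C\*-algebra and $S$ is uniformly continuous on bounded sets, then there is a state $\varphi$ such that $S$ is uniformly continuous on bounded sets from $\|\cdot\|_\varphi$ to the norm of $E^*$* (Theorem 3.4). *If $S$ is $L$-Lipschitz, there is a state $\varphi$ such that*

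$$|\langle u,Sx-S0\rangle|\le \frac{CL}{\sqrt{\log(e/\|u\|_\varphi)}}\qquad(\|u\|\le1,\ \|x\|\le1).$$

*The constant $C$ is absolute, and the order of this bound is optimal* (Corollary 3.6 and Example 3.7).

**B.** *If $E$ has property (V) and $S$ is uniformly continuous on bounded sets, then $S$ is weakly compact and of type (ED), and $\overline S$ is a $\mathcal T_{\mathcal{CLB}}$-to-norm continuous map defined on all of $E^{**}$* (Theorem 4.2 and Corollary 5.2).

**C.** *If $E$ is a C\*-algebra and $S$ is uniformly continuous near each point, then $S$ is of type (ED)* (Theorem 5.3).

The closest earlier results concern linear maps and derivatives. Bauschke and Borwein [3] characterized the continuous linear monotone maps of type (D), and these include the weakly compact ones. For the derivative of a uniformly smooth convex function, weak compactness is a form of the Milman–Pettis theorem. Hájek [11] proved that a locally uniformly continuous derivative of a real function on $c_0$ is locally compact.

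Our maps need not be derivatives, and we never differentiate them. In fact, **B** does not follow from its linear case. On the James space $J_p$ with $2<p<\infty$, every bounded linear map into the dual is weakly compact, but there is a Hölder continuous monotone map that is neither weakly compact nor of type (NI).

Section 1 contains two consequences of monotonicity. The first bounds $S$ on a whole ball in terms of one random vector at which $S$ is nearly constant. Section 2 constructs such a vector by means of a spectral gap, and Section 3 converts the resulting estimate into a state. Section 4 passes from $c_0$ to all spaces with property (V). Section 5 treats Gossez's extension, and Section 6 gives the counterexamples and two problems.

## 1. Two consequences of monotonicity

Throughout, $E$ is a nonzero real Banach space. We write $B$, $B^*$ and $B^{**}$ for the closed unit balls of $E$, $E^*$ and $E^{**}$, and $\widehat x$ for the canonical image of $x$ in $E^{**}$. A *map* is single-valued and everywhere defined. A map $S\colon E\to E^*$ is *monotone* if $\langle x-y,Sx-Sy\rangle\ge0$ for all $x,y\in E$. A continuous monotone map is maximal monotone.

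For $r,s,t>0$ and integers $k\ge1$, we define the following elements of $[0,\infty]$:

$$M(r):=\sup_{x\in rB}\|Sx-S0\|,$$

$$\omega(t,s):=\sup\{\|Sx-Sy\|\colon\ x,y\in tB,\ \|x-y\|\le s\},$$

$$\beta_k(r):=\inf_{t\ge r}\Big[\frac{rM(r)}t+\omega\Big(t,\frac tk\Big)\Big].$$

Dividing a segment $[0,x]$ into $k$ equal parts gives the first inequality below, and taking $t=r$ gives the second:

$$M(r)/k\le\beta_k(r)\le 3M(r).\tag{1}$$

If $S$ is uniformly continuous on bounded sets, then $M(r)<\infty$ and

$$\beta_k(r)\to0\quad\text{as }k\to\infty.\tag{2}$$

A *mean* on a set $\Omega$ is a positive linear functional $\mathbb E$ on the bounded real functions on $\Omega$, with $\mathbb E1=1$. We shall use both finite expectations and iterated ultrafilter limits.

**Lemma 1.1.** *Let $0<r\le t$, and let $S\colon E\to E^*$ be monotone and bounded on $tB$, with $S0=0$. Let $\mathbb E$ be a mean on $\Omega$, and let $Y\colon\Omega\to tB$ satisfy $\mathbb E\langle Y,x^*\rangle=0$ for all $x^*\in E^*$. Suppose that $\mathbb E\|SY-z^*\|\le\varepsilon$ for some $z^*\in E^*$. Then*

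$$\mathbb E\sup_{x\in rB}\langle Y,Sx\rangle\le 2rM(r)+4t\varepsilon.$$

**Proof.** Put $Z:=rM(r)+\langle Y,SY\rangle+r\|SY-z^*\|$. Since $\mathbb E\langle Y,SY\rangle=\mathbb E\langle Y,SY-z^*\rangle\le t\varepsilon$, we have $\mathbb EZ\le rM(r)+2t\varepsilon$.

For $x\in rB$, the inequality $\langle Y-x,SY-Sx\rangle\ge0$ yields

$$\langle Y,Sx\rangle+\langle x,z^*\rangle\le Z.$$

Applying $\mathbb E$ with $x$ fixed, and then taking the supremum over $x$, we obtain $r\|z^*\|\le\mathbb EZ$. The same display gives $\sup_{x\in rB}\langle Y,Sx\rangle\le Z+r\|z^*\|$. The mean of this supremum is therefore at most $2\mathbb EZ$. □

**Lemma 1.2.** *Let $S\colon E\to E^*$ be monotone and bounded on bounded sets. For $R>0$, define the seminorm*

$$|u|_R:=\sup_{x\in(R+1)B}|\langle u,Sx-S0\rangle|.$$

*Then, for $x,y\in RB$ and $0<s\le1$,*

$$\|Sx-Sy\|\le \frac2s\,|x-y|_R+\omega(R+1,s).\tag{3}$$

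**Proof.** For $v\in sB$,

$$0\le\langle x-y+v,S(x+v)-Sy\rangle\le2|x-y|_R+\langle v,Sx-Sy\rangle+s\,\omega(R+1,s).$$

Take the infimum over $v$. □

## 2. Concentration in the dual of a C\*-algebra

Let $A$ be a nonzero C\*-algebra, regarded as a real Banach space. Taking real parts identifies its complex dual isometrically with its real dual $A^*$. We need the following result of Ricard.

**Theorem 2.1.** *There is an absolute constant $c\ge1$ such that, for every $A$, there are a Hilbert space $H$ and a map $\Psi\colon A^*\to H$ satisfying, for all $f,g\in A^*$,*

$$\|\Psi f-\Psi g\|^2\le c\|f-g\|,\qquad \|f-g\|^2\le c\,(\|f\|+\|g\|)\,\|\Psi f-\Psi g\|^2.$$

**Proof.** Take the Mazur map from $L_1(A^{**})=A^*$ onto $L_2(A^{**})$. By [21], it is $\frac12$-Hölder on the unit ball, and its inverse is Lipschitz on the unit ball. The stated inequalities follow by homogeneity. □

The use of a Mazur map to transfer a spectral gap from a Hilbert space is a known device; see Ozawa [17]. We apply it to a chain in which all the coordinates move at once.

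**Lemma 2.2.** *Let $k,n\ge1$. Let $\xi=(\xi_1,\dots,\xi_n)$ have independent coordinates, each taking the value $j\in\{0,\dots,k\}$ with probability $w_j$ proportional to $4^{-j}$. Suppose that $F\colon\{0,\dots,k\}^n\to A^*$ satisfies $\|F(\alpha)-F(\alpha')\|\le\varepsilon$ whenever $\|\alpha-\alpha'\|_\infty\le1$. Then*

$$\mathbb E\|F(\xi)-\mathbb EF(\xi)\|\le10c^2\varepsilon.$$

**Proof.** Consider the Markov operator

$$Ph(j):=\tfrac15h(\min(j+1,k))+\tfrac45h(\max(j-1,0)).$$

Since $w_j/5=4w_{j+1}/5$, it is self-adjoint on $L^2(w)$.

Suppose that $Ph=\lambda h$ and $h$ is not constant. Put $d_j:=2^{-j}(h(j)-h(j-1))$ for $1\le j\le k$, and $d_0=d_{k+1}:=0$. Then

$$\lambda d_j=\tfrac25(d_{j-1}+d_{j+1})\qquad(1\le j\le k).$$

Choosing $j$ with $|d_j|$ maximal, we obtain $|\lambda|\le\frac45$. Products of eigenfunctions form an eigenbasis for $P^{\otimes n}$. Hence $P^{\otimes n}$ has norm at most $\frac45$ on the functions of mean zero.

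Let $\xi'$ result from $\xi$ by one step of $P^{\otimes n}$, so that $\|\xi-\xi'\|_\infty\le1$. Let $\tilde\xi$ be an independent copy of $\xi$. The spectral bound gives

$$\mathbb E\|h(\xi)-h(\tilde\xi)\|^2\le5\,\mathbb E\|h(\xi)-h(\xi')\|^2\tag{4}$$

for real functions $h$, and hence for Hilbert-valued ones.

We may suppose that $\mathbb EF(\xi)=0$. Put $a:=\mathbb E\|F(\xi)\|$ and $h:=\Psi\circ F$. The right side of (4) is at most $5c\varepsilon$. By Theorem 2.1 and the inequalities of Jensen and Cauchy–Schwarz,

$$a^2\le\big(\mathbb E\|F(\xi)-F(\tilde\xi)\|\big)^2\le2ca\,\mathbb E\|h(\xi)-h(\tilde\xi)\|^2\le10c^2a\varepsilon.\qquad\square$$

**Definition 2.3.** A family $(u_1,\dots,u_n)$ in $A$ is a *cube* if $\|\sum_i\lambda_iu_i\|\le\max_i|\lambda_i|$ for all real $\lambda_1,\dots,\lambda_n$.

**Lemma 2.4.** *Let $S\colon A\to A^*$ be monotone, $M(r)<\infty$ and $n=4^k$. If $(u_1,\dots,u_n)$ is a cube and $x_1,\dots,x_n\in rB$, then*

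$$\delta:=\min_i|\langle u_i,Sx_i-S0\rangle|\le320c^2\beta_k(r).$$

**Proof.** We may suppose that $S0=0$. Fix $t\ge r$ with $\omega(t,t/k)<\infty$. Then $S$ is bounded on $tB$. With $\xi$ as in Lemma 2.2, put

$$Y:=\frac tk\sum_{i=1}^n(\xi_i-\mathbb E\xi_i)u_i.$$

This vector has mean zero and lies in $tB$. It moves by at most $t/k$ when every coordinate of $\xi$ moves by at most one. By Lemma 2.2, we can apply Lemma 1.1 to both $Y$ and $-Y$, with $\varepsilon:=10c^2\omega(t,t/k)$. Both suprema are nonnegative, so

$$\mathbb E\max_i|\langle Y,Sx_i\rangle|\le4rM(r)+8t\varepsilon.$$

Let $\zeta:=\xi-\tilde\xi$, where $\tilde\xi$ is an independent copy of $\xi$. The triangle inequality gives

$$\frac tk\,\mathbb E\max_i\Big|\sum_j\zeta_j\langle u_j,Sx_i\rangle\Big|\le8rM(r)+16t\varepsilon.\tag{5}$$

The $\zeta_j$ are independent and symmetric. Condition on their absolute values, choose $i$ with $|\zeta_i|$ maximal, and average over the signs of the other coordinates. By Jensen's inequality, the expectation in (5) is at least $\delta\,\mathbb E\max_i|\zeta_i|$.

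Since $w_0\ge\frac34$, each event $|\zeta_i|=k$ has probability $2w_0^24^{-k}\ge1/n$. Hence $\mathbb E\max_i|\zeta_i|\ge k/2$, and (5) yields $\delta\le16rM(r)/t+32\varepsilon$. Take the infimum over $t$. □

## 3. The Grothendieck theorem for monotone maps

The next lemma is a finite counterpart of the weak compactness criteria of Akemann [1] and Pfitzner [19]; see also Krulišová [14]. We need the polynomial dependence on $n$. The construction of the elements $b_i$ is borrowed from sequential decoding of random quantum codes, as in [7].

**Lemma 3.1.** *Let $\Gamma$ be a subset of the unit ball of $A^*$, $n\ge1$ and $\delta\ge0$. Suppose that $\min_i|\langle u_i,x_i^*\rangle|\le\delta$ for every cube $(u_1,\dots,u_n)$ and all $x_1^*,\dots,x_n^*\in\Gamma$. Then there is a state $\varphi$ such that*

$$\|u\|\le1,\quad \|u\|_\varphi<n^{-6},\quad x^*\in\Gamma\quad\Longrightarrow\quad|\langle u,x^*\rangle|\le4(\delta+1/n).$$

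**Proof.** Let $\Gamma'$ consist of the complex-linear functionals whose real parts are in $\Gamma$. Let $Q$ be the set of positive contractions $a\in A$ such that $|f(a)|>\delta+1/n$ for some $f\in\Gamma'$. We first prove that

$$a\in\operatorname{co}Q\quad\Longrightarrow\quad\|a\|\ge n^{-6}.\tag{6}$$

If (6) fails, there is a finitely valued random pair $(a,f)\in Q\times\Gamma'$ with $|f(a)|>\delta+1/n$ and $\|\mathbb Ea\|<n^{-6}$. Take independent copies $(a_i,f_i)$, $1\le i\le n$. Working in the unitization of $A$, define

$$V_1:=1,\qquad V_{i+1}:=(1-a_i)^{1/2}V_i,\qquad b_i:=V_i^\dagger a_iV_i\in A.$$

The $V_i$ are contractions, $b_i\ge0$, and $\sum_ib_i=1-V_{n+1}^\dagger V_{n+1}\le1$. By the Cauchy–Schwarz inequality, $(\theta_1b_1,\dots,\theta_nb_n)$ is a cube for all complex $\theta_i$ of modulus one.

By polar decomposition, each possible value of $f$ has the form $(\pi(\cdot)\eta\mid\eta')$, for a representation $\pi$ and vectors $\eta,\eta'$ of norm at most one. Fix these data for each value. Write $\eta_i,\eta_i'$ for the vectors belonging to $f_i$, and suppress the representation, extended unitally. Then

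$$|f_i(b_i)-f_i(a_i)|\le\|\eta_i-V_i\eta_i\|+\|\eta_i'-V_i\eta_i'\|.$$

We have

$$1-V_{j+1}=\big(1-(1-a_j)^{1/2}\big)+(1-a_j)^{1/2}(1-V_j),$$

and $(1-\sqrt{1-s})^2\le s$ on $[0,1]$. It follows that

$$\|\eta_i-V_i\eta_i\|\le\sum_{j<i}(a_j\eta_i\mid\eta_i)^{1/2},$$

and likewise for $\eta_i'$. For $j<i$, the element $a_j$ is independent of $f_i$, so each summand has expectation at most $n^{-3}$. Consequently

$$\mathbb E\sum_i|f_i(b_i)-f_i(a_i)|\le n(n-1)n^{-3}\le1/n.$$

For some outcome, therefore, $|f_i(b_i)|>\delta$ for every $i$. Choosing $\theta_i$ with $\theta_if_i(b_i)=|f_i(b_i)|$ contradicts the hypothesis. This proves (6).

If $Q\ne\emptyset$, separation gives a hermitian functional of norm one that is at least $n^{-6}$ on $Q$. Normalizing its positive part, we obtain a state $\varphi$ with $\varphi\ge n^{-6}$ on $Q$. If $Q=\emptyset$, take any state.

Now let $\|u\|\le1$ and $\|u\|_\varphi<n^{-6}$. Write $u=h_1-h_2+\mathrm i(h_3-h_4)$, using the positive and negative parts of the real and imaginary parts of $u$. Then $\sum_jh_j^2=\frac12(u^\dagger u+uu^\dagger)$, so $\varphi(h_j)\le\varphi(h_j^2)^{1/2}<n^{-6}$. Thus none of the four positive contractions $h_j$ lies in $Q$, and the conclusion follows. □

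We now obtain the quantitative form of our main result. It involves no continuity assumption.

**Theorem 3.2.** *There is an absolute constant $K$ with the following property. Let $E$ be a C\*-algebra or its self-adjoint part, let $S\colon E\to E^*$ be monotone, and let $M(r)<\infty$. Then there is a state $\varphi$ such that, for all $u\in E$, $x\in rB$ and $k\ge1$,*

$$|\langle u,Sx-S0\rangle|\le K\beta_k(r)\max\big(\|u\|,\ 2^{13k}\|u\|_\varphi\big).\tag{7}$$

**Proof.** Suppose first that $E=A$. We may assume that $M(r)>0$. By Lemma 2.4, we can apply Lemma 3.1 with

$$\Gamma:=\frac{S(rB)-S0}{M(r)},\qquad n:=4^k,\qquad\delta:=\frac{320c^2\beta_k(r)}{M(r)}.$$

By (1), $M(r)4^{-k}\le\beta_k(r)$. Put $K:=4(320c^2+1)$. We obtain a state $\varphi_k$ such that $|\langle u,Sx-S0\rangle|\le K\beta_k(r)$ whenever $x\in rB$, $\|u\|\le1$ and $\|u\|_{\varphi_k}<2^{-12k}$.

Let $\varphi:=\sum_{k\ge1}2^{-k}\varphi_k$. Then $\|u\|_{\varphi_k}\le2^{k/2}\|u\|_\varphi$, and (7) follows by homogeneity in $u$.

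If $E$ is the self-adjoint part of $A$, let $\rho\colon A\to E$ be the real part. The map $\rho^*S\rho$ is monotone and has the same functions $M$ and $\omega$ as $S$. Apply the first case to it. □

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, for each $k$ there is a weakly compact set $W\subset E^*$, consisting of $\|\cdot\|_\varphi$-continuous functionals, such that*

$$S(rB)-S0\subset W+K\beta_k(r)B^*.$$

**Proof.** Let $W$ be the set of functionals dominated by $2^{13k}K\beta_k(r)\|\cdot\|_\varphi$. This set is a continuous linear image of a closed ball in a Hilbert space, so it is weakly compact. Bound the maximum in (7) by the sum, and apply the Hahn–Banach theorem. □

**Theorem 3.4.** *Let $E$ be a C\*-algebra or its self-adjoint part, and let $S\colon E\to E^*$ be monotone and uniformly continuous on bounded sets.*

(a) *$S$ is weakly compact.*

(b) *There is a state $\varphi$ such that $S$ is uniformly continuous on each bounded set, from $\|\cdot\|_\varphi$ to the norm of $E^*$.*

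**Proof.** (a) By Corollary 3.3 and (2), for every $\varepsilon>0$ the set $S(rB)$ lies within $\varepsilon$ of a weakly compact set. Such a set is relatively weakly compact.

(b) For $r=1,2,\dots$, let $\varphi^{(r)}$ be given by Theorem 3.2, and put $\varphi:=\sum_r2^{-r}\varphi^{(r)}$. Fix an integer $R\ge1$. By (2) and (7), $|u|_R\to0$ as $\|u\|_\varphi\to0$ with $u\in2RB$. The assertion now follows from (3), by first choosing $s$ small. □

In the commutative case, this gives a representation theorem.

**Corollary 3.5.** *Let $X$ be a nonempty compact Hausdorff space, and let $C(X)$ consist of the continuous real functions on $X$. Let $S\colon C(X)\to C(X)^*$ be monotone and uniformly continuous on bounded sets. Then there are a Radon probability measure $\mu$ and a monotone map $G\colon L^\infty(\mu)\to L^1(\mu)$ such that $Sx=G(x)\mu$ for all $x\in C(X)$. On each bounded subset of $L^\infty(\mu)$, the map $G$ is uniformly continuous for the norm of $L^2(\mu)$.*

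**Proof.** Let $\mu$ be the normalization of $\varphi+|S0|$, with $\varphi$ as constructed in Theorem 3.4(b). By Corollary 3.3, each $Sx$ is a norm limit of measures that are absolutely continuous with respect to $\mu$. Hence it has a density in $L^1(\mu)$.

Each ball of $C(X)$ about the origin is $L^2(\mu)$-dense in the corresponding ball of $L^\infty(\mu)$. So Theorem 3.4(b) extends $S$ to a map $G$ with the stated continuity. Monotonicity passes to the limit by bounded convergence. □

**Corollary 3.6.** *There is an absolute constant $C$ with the following property. If $E$ is a C\*-algebra or its self-adjoint part, and $S\colon E\to E^*$ is monotone and $L$-Lipschitz, then there is a state $\varphi$ such that*

$$|\langle u,Sx-S0\rangle|\le\frac{CL}{\sqrt{\log(e/\|u\|_\varphi)}}\qquad(u,x\in B).\tag{8}$$

*The right side is read as zero if $\|u\|_\varphi=0$.*

**Proof.** Taking $t=\sqrt k$ gives $\beta_k(1)\le2L/\sqrt k$. If $0<\|u\|_\varphi\le2^{-13}$, use (7) with the largest $k$ for which $2^{13k}\|u\|_\varphi\le1$. If $\|u\|_\varphi=0$, let $k\to\infty$. In the remaining case, use the trivial bound $L$. □

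For linear $S$, the right side of (8) can be replaced by $CL\|u\|_\varphi$ [9, 10, 20]. For monotone $S$, the logarithm and its exponent cannot be improved.

**Example 3.7.** Let $n\ge3$, $a:=(\log n)^{-1/2}$ and $q:=1+a^2$. Let

$$E:=\ell^\infty_n\oplus_\infty C(\{-1,1\}^n),$$

which is the space of real functions on a finite set. Let $r_1,\dots,r_n$ be the coordinate functions on $\{-1,1\}^n$, which carries the uniform probability measure. Define $\Lambda\colon E\to\mathbb R^n$ by $\Lambda(y,z)_i:=ay_i+\int zr_i$. Since $\|v\|_1\le e\|v\|_q$ on $\mathbb R^n$,

$$\|\Lambda^*v\|^2\le(a\|v\|_1+\|v\|_2)^2\le9\big(a^2\|v\|_q^2+\|v\|_2^2\big).$$

Let $N$ be the gradient of $\frac12\|\cdot\|_q^2+\frac12\|\cdot\|_2^2$. It is a bijection of $\mathbb R^n$, with $N0=0$ and $N(e_i/2)=e_i$. The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex for $\|\cdot\|_q$ [2]. Hence

$$\langle v-v',Nv-Nv'\rangle\ge a^2\|v-v'\|_q^2+\|v-v'\|_2^2.$$

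Thus $S:=\Lambda^*N^{-1}\Lambda$ satisfies $\|Sx-Sx'\|^2\le9\langle x-x',Sx-Sx'\rangle$. It is therefore monotone and $9$-Lipschitz.

The unit vectors $u_i:=(e_i,0)$ and $x_i:=(0,r_i)$ satisfy $\langle u_i,Sx_i-S0\rangle=a/2$. For every state $\varphi$, some $i$ has $\|u_i\|_\varphi\le n^{-1/2}$. Consequently, if Corollary 3.6 holds with right side $L\Phi(\|u\|_\varphi)$ for a nondecreasing function $\Phi$, then

$$\Phi(n^{-1/2})\ge\frac1{18\sqrt{\log n}}\qquad(n\ge3).$$

## 4. Spaces with property (V)

A Banach space $E$ has *property (V)* if every unconditionally converging linear operator on $E$ is weakly compact. We use the following consequence of Pełczyński's characterization [18]:

> If $E$ has property (V), $\Gamma\subset E^*$ is bounded, and $\Lambda^*\Gamma$ is relatively norm compact in $\ell^1$ for every bounded linear $\Lambda\colon c_0\to E$, then $\Gamma$ is relatively weakly compact.

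Examples include C\*-algebras [19], $H^\infty$ [5], and all spaces that are M-ideals in their biduals [12, Chapter III].

Theorem 2.1 is not available in this generality. We replace Lemma 2.2 by Kalton's concentration lemma for interlaced tuples [13], stated here for weakly compact ranges. Fix a free ultrafilter on $\mathbb N$, and take all limits along it. Then $\mathbb E:=\lim_{n_1}\cdots\lim_{n_d}$ is a mean on $\mathbb N^d$.

**Lemma 4.1.** *Let $W$ be a weakly compact subset of a Banach space. Let $F\colon\mathbb N^d\to W$ satisfy $\|F(\mathbf n)-F(\mathbf n')\|\le\varepsilon$ whenever $n_1<n_1'<\dots<n_d<n_d'$. If $z$ is the iterated weak limit of $F$, then $\mathbb E\|F-z\|\le\varepsilon$.*

**Proof.** Choose functionals $G(\mathbf n)$ of norm at most one that norm $F(\mathbf n)-z$. For interlaced tuples,

$$\|F(\mathbf n)-z\|\le\varepsilon+\langle F(\mathbf n')-z,G(\mathbf n)\rangle.$$

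Apply $\lim_{n_1}\lim_{n_1'}\cdots\lim_{n_d}\lim_{n_d'}$. Each limit acts on only one factor of the pairing. It can therefore be moved inside, as a weak limit in $W$ or a weak\* limit in the dual ball. The first factor ends as $z-z=0$. □

**Theorem 4.2.** *Let $E$ have property (V), and let $S\colon E\to E^*$ be monotone and uniformly continuous on bounded sets. Then $S$ is weakly compact.*

**Proof.** We may suppose that $S0=0$. We first show that

$$S\Lambda\text{ is weakly compact for every bounded linear }\Lambda\colon c_0\to E.\tag{9}$$

Let $\Lambda'\colon c_0\to E$ also be bounded and linear. Define $\Theta(y,y'):=\Lambda y+\Lambda'y'$ on $c_0\oplus_\infty c_0$. Theorem 3.4(a) applies to $\Theta^*S\Theta$. By Schur's theorem, this map takes bounded sets to relatively norm compact sets. Hence so does $\Lambda'^*S\Lambda$. Since $\Lambda'$ is arbitrary, property (V) gives (9).

Suppose now that $S(rB)$ is not relatively weakly compact. Then $\Lambda^*S(rB)$ fails to be relatively compact for some $\Lambda\colon c_0\to E$ with $\|\Lambda\|\le1$. Choose $x_m\in rB$ so that $a_m:=\Lambda^*Sx_m$ converges coordinatewise, but not in norm, to some $a\in\ell^1$. By Schur's theorem, after passing to a subsequence there is $\sigma$ in the unit ball of $\ell^\infty$ with $\langle a_m-a,\sigma\rangle\to\delta>0$. The vectors $z_n:=\Lambda(\sum_{j\le n}\sigma_je_j)$ then satisfy

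$$\lim_m\lim_n\langle z_n,Sx_m\rangle-\lim_n\lim_m\langle z_n,Sx_m\rangle=\delta.\tag{10}$$

Fix $t\ge r$ and $k\ge1$. On $\mathbb N^{2k}$, define

$$Y(\mathbf n):=\frac tk\sum_{i=1}^k(z_{n_{k+i}}-z_{n_i}).$$

Clearly $\mathbb E\langle Y,x^*\rangle=0$ for every $x^*\in E^*$. The values of $Y$ lie in the image under $\Lambda$ of the ball of radius $t$. So, by (9), the values of $SY$ lie in a weakly compact set.

For interlaced tuples, the intervals $]n_i,n_i']$ are disjoint, and hence $\|Y(\mathbf n)-Y(\mathbf n')\|\le t/k$. Lemmas 4.1 and 1.1 now give

$$\mathbb E\sup_{x\in rB}\langle Y,Sx\rangle\le2rM(r)+4t\,\omega(t,t/k).$$

The supremum on the left dominates $\langle Y,Sx_m\rangle$ for every $m$. Insert $\lim_m$ between $\lim_{n_k}$ and $\lim_{n_{k+1}}$. By (10), the left side is at least $t\delta$. Thus $\delta\le4\beta_k(r)$ for every $k$, contrary to (2). □

Coercive maximal monotone multifunctions on reflexive spaces are surjective; see [22, Corollary 9.5]. For the present maps, much less than coercivity already forces reflexivity.

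**Corollary 4.3.** *Under the hypotheses of Theorem 4.2, suppose that $\inf_{\|x\|=r}\langle x,Sx-S0\rangle>0$ for some $r>0$. Then $E$ is reflexive.*

**Proof.** The closed convex hull of $S(rB)-S0$ is weakly compact, and its support function dominates a positive multiple of the norm of $E$. It therefore contains a ball of $E^*$. □

## 5. Gossez's extension and type (ED)

We recall the definitions from [8, 22] for a continuous monotone map $S\colon E\to E^*$. Gossez's extension $\overline S\colon E^{**}\rightrightarrows E^*$ is defined by

$$z^*\in\overline Sz^{**}\quad\Longleftrightarrow\quad\inf_{x\in E}\langle Sx-z^*,\widehat x-z^{**}\rangle\ge0.$$

The map $S$ is of *type (NI)* if this infimum is at most zero for every $(z^{**},z^*)$.

Let $\mathcal{CLB}(E)$ be the set of real convex functions on $E$ that are bounded on bounded sets. The topology $\mathcal T_{\mathcal{CLB}}$ on $E^{**}$ is generated by their biconjugates. The map $S$ is of *type (ED)* if, whenever $z^*\in\overline Sz^{**}$, some net $(x_\gamma)$ satisfies $\widehat{x_\gamma}\to z^{**}$ in $\mathcal T_{\mathcal{CLB}}$ and $Sx_\gamma\to z^*$ in norm.

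Subdifferentials are of type (ED); see [22, Section 7]. Applied to the zero function, this says that $\widehat E$ is $\mathcal T_{\mathcal{CLB}}$-dense in $E^{**}$.

We also use the Mackey topology $\tau$ on $E^{**}$, that of uniform convergence on weakly compact subsets of $E^*$. By Goldstine's theorem and convexity, $R\widehat B$ is $\tau$-dense in $RB^{**}$.

**Theorem 5.1.** *Let $E$ be any Banach space, and let $S\colon E\to E^*$ be monotone, weakly compact and uniformly continuous on bounded sets. Then $\overline S$ is single-valued, defined on all of $E^{**}$, and continuous from $\mathcal T_{\mathcal{CLB}}$ to the norm topology. In particular, $S$ is of type (ED).*

**Proof.** Let $W_R$ be the closed absolutely convex hull of $S((R+1)B)-S0$, which is weakly compact. The formula $|z^{**}|_R:=\sup_{w^*\in W_R}\langle w^*,z^{**}\rangle$ extends $|\cdot|_R$ to a $\tau$-continuous seminorm on $E^{**}$.

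By (3), $S$ extends to a map $\widetilde S\colon E^{**}\to E^*$ that is $\tau$-to-norm continuous on each ball and satisfies (3) on $RB^{**}$. In particular, $\widetilde S$ is norm continuous. If a bounded net $\widehat{x_\gamma}$ converges to $y^{**}$ in $\tau$, then for every $(z^{**},z^*)$,

$$\langle Sx_\gamma-z^*,\widehat{x_\gamma}-z^{**}\rangle\to\langle\widetilde Sy^{**}-z^*,y^{**}-z^{**}\rangle.\tag{11}$$

Taking $(z^{**},z^*)=(\widehat x,Sx)$ shows that $\widetilde Sy^{**}\in\overline Sy^{**}$. Conversely, if $z^*\in\overline Sz^{**}$, the limit in (11) is nonnegative for every $y^{**}$. Put $y^{**}=z^{**}+\lambda v^{**}$, divide by $\lambda$, and let $\lambda\downarrow0$. As $v^{**}$ is arbitrary, $z^*=\widetilde Sz^{**}$. Hence $\overline S=\widetilde S$.

Now let $z_\gamma^{**}\to z^{**}$ in $\mathcal T_{\mathcal{CLB}}$. Since the norm belongs to $\mathcal{CLB}(E)$, the net is eventually in $RB^{**}$, where $R:=\|z^{**}\|+1$. For $x\in E$, the function $|\cdot-x|_R$ belongs to $\mathcal{CLB}(E)$. Its biconjugate is $|\cdot-\widehat x|_R$, because $W_R$ is convex and weak\* closed. Therefore

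$$\limsup_\gamma|z_\gamma^{**}-z^{**}|_R\le2|z^{**}-\widehat x|_R.$$

The right side can be made arbitrarily small, so (3) gives $\overline Sz_\gamma^{**}\to\overline Sz^{**}$ in norm. Type (ED) follows from the $\mathcal T_{\mathcal{CLB}}$-density of $\widehat E$. □

**Corollary 5.2.** *The conclusions of Theorem 5.1 hold whenever $E$ has property (V) and $S\colon E\to E^*$ is monotone and uniformly continuous on bounded sets.*

**Proof.** Combine Theorems 4.2 and 5.1. □

On a C\*-algebra, a local hypothesis is enough for type (ED). The reason is that, by Corollary 3.3, the image of a ball of small radius $r$ lies within $o(r)$ of a weakly compact set.

**Theorem 5.3.** *Let $E$ be a C\*-algebra or its self-adjoint part. Let $S\colon E\to E^*$ be monotone and uniformly continuous on some neighborhood of each point. Then $S$ is of type (ED).*

**Proof.** For maximal monotone multifunctions, type (NI) implies type (ED) [16, 23]. So suppose that $S$ is not of type (NI). After subtracting a constant from $S$, there are $z^{**}\in E^{**}$ and $\delta>0$ such that

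$$g(x):=\langle Sx,\widehat x-z^{**}\rangle\ge\delta\qquad(x\in E).$$

Fix $R>\|z^{**}\|$. Since $g$ is continuous, Ekeland's variational principle gives $x_0\in RB$ such that

$$g(x)\ge g(x_0)-\frac{\delta}{4R}\|x-x_0\|\qquad(x\in RB).$$

For $y\in RB$ and $0<s<1$, put $y_s:=x_0+s(y-x_0)$ and $T_sy:=Sy_s-(1-s)Sx_0$. Monotonicity gives $\langle y-x_0,Sy_s\rangle\ge\langle y-x_0,Sx_0\rangle$. Hence

$$g(y_s)\le\langle Sy_s,\widehat y-z^{**}\rangle-(1-s)\langle y-x_0,Sx_0\rangle=\langle T_sy,\widehat y-z^{**}\rangle+(1-s)g(x_0).$$

Since $g(y_s)\ge g(x_0)-s\delta/2$, we obtain

$$\langle T_sy,\widehat y-z^{**}\rangle\ge s\delta/2\qquad(y\in RB).\tag{12}$$

Let $M$, $\omega$ and $\beta_k$ now refer to the map $S(x_0+\cdot)$, and choose $t$ so that this map is uniformly continuous on $tB$. Take $s$ so small that $r:=2Rs\le t$, and put

$$\varepsilon_s:=KrM(r)/t+s^2.$$

For large $k$, we have $K\beta_k(r)\le\varepsilon_s$. By Corollary 3.3, there is a weakly compact set $W$ with $T_s(RB)\subset W+\varepsilon_sB^*$. By $\tau$-density, some $y\in RB$ satisfies $|\langle w^*,\widehat y-z^{**}\rangle|\le R\varepsilon_s$ for all $w^*\in W$.

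For this $y$, (12) gives $s\delta/2\le3R\varepsilon_s$. But $M(2Rs)\to0$, and so $\varepsilon_s/s\to0$ as $s\downarrow0$. This is a contradiction. □

By [22, Theorems 7.2 and 8.2 and Corollary 7.3], the maps in Corollary 5.2 and Theorem 5.3 are of type (FP), are strongly maximal, and have ranges with convex closure.

## 6. The role of the hypotheses

Monotonicity cannot be omitted from Theorem 3.4. Indeed, the map $x\mapsto\sum_n(\frac12-\|x-e_n\|)^+e_n$ from $c_0$ to $\ell^1$ is Lipschitz but not weakly compact.

To test the other hypotheses, we use a map modeled on Skorokhod's reflection formula. For $x\in\ell^\infty$, put $P_0(x):=0$ and, for $k\ge1$,

$$P_k(x):=\Big(1+\max_{j\le k}x_j-\sup_jx_j\Big)^+,\qquad(Tx)_k:=P_k(x)-P_{k-1}(x).$$

The numbers $P_k(x)$ increase to one, so $Tx$ is a probability vector in $\ell^1$. We write $s_n:=e_1+\dots+e_n$.

**Lemma 6.1.** *Let $\Lambda\colon E\to\ell^\infty$ be bounded and linear, and suppose that $\Lambda y_n=s_n$ for a bounded sequence $(y_n)$. Then $S:=\Lambda^*T\Lambda$ is norm continuous and monotone, and has bounded range. It is neither weakly compact nor of type (NI).*

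**Proof.** The coordinates of $T$ are continuous. On the probability vectors, coordinatewise convergence is the same as norm convergence. Thus $T$ is norm continuous.

We have $x_k-P_k(x)\le\sup_jx_j-1$, with equality whenever $(Tx)_k>0$. Hence $\langle x-P(x),Tx-Tx'\rangle\ge0$ for all $x,x'\in\ell^\infty$. Interchange $x$ and $x'$, and add. With $D_k:=P_k(x)-P_k(x')$, which tends to zero, this gives

$$\langle x-x',Tx-Tx'\rangle\ge\sum_kD_k(D_k-D_{k-1})=\tfrac12\sum_k(D_k-D_{k-1})^2\ge0.$$

The first assertion follows.

Put $v_n:=-\frac12(y_{2n-1}+y_{2n})$. Then $T\Lambda v_n=\frac12(e_{2n}+e_{2n+1})$. Therefore $\langle v_m,Sv_n\rangle$ equals $0$, $-\frac14$ or $-1$ according as $m<n$, $m=n$ or $m>n$.

Let $z^{**}$ and $z^*$ be the weak\* limits of $\widehat{v_n}$ and $Sv_n$ along a free ultrafilter. Then $\langle z^*,z^{**}\rangle=0$, while $\langle Sv_n,z^{**}\rangle=-1$ for all $n$. So $\{Sv_n\}$ is not relatively weakly compact. Finally, passing to the limit in $\langle x-v_n,Sx-Sv_n\rangle\ge0$ gives

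$$\langle Sx-z^*,\widehat x-z^{**}\rangle\ge\tfrac14\qquad(x\in E).\qquad\square$$

**Example 6.2.** Suppose that $E$ contains a copy of $c_0$, as does every infinite-dimensional C\*-algebra. Extending the coordinate functionals by the Hahn–Banach theorem gives an operator $\Lambda$ as in Lemma 6.1. Thus continuity is not sufficient in Theorem 3.4, Theorem 4.2 or Theorem 5.3, even when the range is bounded.

Bueno and Svaiter [6] found a linear operator on $c_0$, with proper domain, that is not of type (D). Simons [24, Problem 10.5] asked whether a maximal monotone multifunction with domain $c_0$ must be quasidense, or equivalently of type (NI). The case $E=c_0$ shows that the answer is negative.

**Example 6.3.** Let $2<p<\infty$. The James space $J_p$ consists of the real null sequences for which

$$\|x\|:=\sup_{n_1<\dots<n_l}\Big(\sum_{i<l}|x_{n_{i+1}}-x_{n_i}|^p\Big)^{1/p}<\infty.$$

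Lemma 6.1 applies to the inclusion of $J_p$ in $\ell^\infty$. We claim that the resulting map satisfies

$$\|Sx-Sx'\|\le(4\|x-x'\|)^{1/p}.\tag{13}$$

Put $\varepsilon:=\sup_k|P_k(x)-P_k(x')|$, so that $\varepsilon\le\min(1,2\|x-x'\|)$. We may suppose that $\varepsilon>0$. For $0<u<1$, let $Q(u):=\min\{k\colon P_k(x)\ge u\}$, and define $Q'$ from $x'$ in the same way. For $y\in J_p$,

$$\langle y,Sx-Sx'\rangle=\int_0^1\big(y_{Q(u)}-y_{Q'(u)}\big)\,du.$$

If $u+\varepsilon\le u'<1$, then $\max(Q(u),Q'(u))\le\min(Q(u'),Q'(u'))$. Let $N:=\lfloor1/\varepsilon\rfloor$ and $0<u<1/N$. By Hölder's inequality, the absolute values of the integrand at the points $u+j/N$, $0\le j<N$, have sum at most $N^{1-1/p}\|y\|$. The integral is therefore at most $N^{-1/p}\|y\|\le(2\varepsilon)^{1/p}\|y\|$ in absolute value. This proves (13).

On the other hand, every bounded linear $U\colon J_p\to J_p^*$ is weakly compact. Recall that $J_p^{**}=\widehat{J_p}\oplus\mathbb Rz^{**}$, where $z^{**}$ is the weak\* limit of $\widehat{s_n}$; see [15] for background on these spaces. Let $z^*$ be the weak\* limit of $Us_n$. The functional $U^{**}z^{**}-\widehat{z^*}$ vanishes on $\widehat{J_p}$, and its value at $z^{**}$ is

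$$\gamma:=\lim_n\lim_m\langle s_m,Us_n\rangle-\lim_m\lim_n\langle s_m,Us_n\rangle.$$

It is enough to show that $\gamma=0$. For $n_1<\dots<n_{4N}$, the vectors

$$x:=\sum_{j=0}^{N-1}(s_{n_{4j+3}}-s_{n_{4j+1}}),\qquad y:=\sum_{j=0}^{N-1}(s_{n_{4j+4}}-s_{n_{4j+2}})$$

have norms at most $(2N)^{1/p}$, and $\lim_{n_1}\cdots\lim_{n_{4N}}\langle x,Uy\rangle=-N\gamma$. Thus $N|\gamma|\le\|U\|(2N)^{2/p}$ for every $N$. Since $p>2$, this gives $\gamma=0$.

Hence, in Theorem 4.2 and Corollary 5.2, property (V) cannot be replaced by the weak compactness of all bounded linear maps from $E$ to $E^*$.

**Problem 6.4.** For which Banach spaces $E$ is every monotone map $E\to E^*$ that is uniformly continuous on bounded sets weakly compact?

**Problem 6.5.** Does Theorem 5.3 hold on every space with property (V)?
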